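# Narrow Resolution Proofs: Near-Optimal Trade-offs from Mistakes and "I Don't Know"s

Claude

*Autonomous unpublished manuscript*

## Abstract

We use the trade-off between mistakes and "I don't know" answers in learning disjunctions to prove upper bounds in proof complexity. Suppose a CNF formula on $n$ variables has a resolution refutation of constant width $k$. Such a refutation may need depth and space $n^{\Omega(k)}$, and Razborov showed that superlinear depth can persist even when width $n^{1-\varepsilon}$ is allowed. We prove that width $n^{1-\varepsilon}$ always suffices for depth $\tilde O(n^{\varepsilon(k-1)+1})$. The exponent is optimal up to an additive 2, for every $k$ and $\varepsilon$. We also prove that space $O(n^{\varepsilon(k-1)+1})$ is always achievable together with length $2^{\tilde O(n^{1-\varepsilon})}$, and that linear space is achievable together with length $2^{\varepsilon n}$. Thus every constant-width refutation can be made nearly linear in depth, or nearly linear in space, at subexponential cost in length. We know of no previous general bound better than $n^{k-O(1)}$ for either measure in this range.

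## 1 Introduction

**Narrow proofs.** Resolution is the proof system underlying most SAT solvers, and the *width* of a refutation is the size of its largest clause. A refutation of constant width $k$ needs only $O(n^k)$ clauses, which also bounds its depth and its space. Exhaustive search lies at the opposite extreme. It has depth $n$ and space $n+O(1)$ [ET01], but width $n$ and exponential length.

**Trading off with width.** A line of *supercritical* lower bounds shows that these advantages cannot be combined. Razborov [Raz16] constructed formulas refutable in width $O(k)$ for which width $n^{1-\varepsilon}$ still forces depth $n^{\Omega(k)}$, with a hidden constant depending on $\varepsilon$. Fleming, Pitassi, and Robere [FPR22] obtained analogous trade-offs between length and depth. De Rezende et al. [dRF+24] and Göös et al. [GMRS24] made the depth superlinear even in the size of the formula. For space, superlinear lower bounds are known under restrictions on length [BBI16] and on width [BN16].

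These results do not say how bad the trade-off can be. For example, they allow a formula of constant width for which every refutation of length $2^{o(n)}$ needs quadratic depth and space. We rule out such formulas.

**Mistakes and "I don't know"s.** Sayedi, Zadimoghaddam, and Blum [SZB10] studied online learners that may answer "I don't know" ($\perp$). Demaine and Zadimoghaddam [DZ13] showed that disjunctions can be learned efficiently with $\varepsilon n$ mistakes and $O(n)$ $\perp$ answers. Their learner stores a linear number of small positive examples. It predicts True on *critical subsets*, the sets that lie in many stored examples.

A truth assignment is a disjunction on $2n$ variables: a clause is a query, and its label says whether it contains a true literal. A narrow proof is then a stream of small examples, each produced from earlier ones, so only an online method can thin it out. We show that each mistake costs a few literals of width, while each $\perp$ costs one unit of space. A different algorithm achieves nearly the same exchange rate for depth.

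| Refutation | Width | Depth | Space | Length |
|---|---|---|---|---|
| Given | $k$ | $O(n^k)$ | $O(n^k)$ | $O(n^k)$ |
| Exhaustive search | $n$ | $n$ | $n+O(1)$ | $O(2^n)$ |
| Algorithm 1 (§3) | $\varepsilon n$ | – | $O(n)$ | $2^{\varepsilon n}$ |
| Algorithm 1 (§3) | $n^{1-\varepsilon}$ | – | $O(n^{\varepsilon(k-1)+1})$ | $2^{\tilde O(n^{1-\varepsilon})}$ |
| Algorithm 2 (§4) | $n^{1-\varepsilon}$ | $\tilde O(n^{\varepsilon(k-1)+1})$ | – | $2^{\tilde O(n^{1-\varepsilon})}$ |
| Lower bound (§5) | $n^{1-\varepsilon}$ | $\Omega(n^{\varepsilon(k-1)-1})$ | – | – |

Table 1: Bounds for formulas refutable in width $k$, for constants $k\ge2$ and $0<\varepsilon<1$ and large $n$.

**Our results.** In Section 3, we turn any narrow refutation into one of small space and subexponential length. The construction is an algorithm that needs only the formula as input. It gives space $n^{1+o(1)}$ and length $2^{o(n)}$ for all $k=o(\log n/\log\log n)$.

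In Section 4, we prove our main theorem: for constant $k$, width $W$ suffices for depth $\tilde O(n(n/W)^{k-1})$.

In Section 5, an elementary example shows that the coefficient of $k$ in the exponent is exactly right. The worst-case depth at width $n^{1-\varepsilon}$ therefore lies between $n^{\varepsilon(k-1)-1}$ and $n^{\varepsilon(k-1)+1}$, up to logarithmic factors. We prove such a matching bound only for depth.

**Techniques.** In Section 3, we run a critical-subset learner while deriving clauses, and follow both outcomes of each prediction. Our rule for choosing a critical subset comes from the sparsification lemma [IPZ01, CIP06]. The new step is to interleave it with the derivation.

The recursive calls in that construction feed into one another, so it gives no useful bound on depth. In Section 4, we instead walk backward through the refutation, meeting only false clauses. We remember a few at random, in the role of mistakes, and forget the rest. We show that a random sample from any long walk contains many disjoint *shortcuts*. This does not immediately apply to the remembered clauses, because the adversary sees them and steers the walk accordingly. We transfer the conclusion to the remembered clauses one coordinate at a time.

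## 2 Model

A *clause* is a set of literals, and a formula $F$ is a set of clauses over $n\ge2$ variables. A *refutation* is a sequence of clauses, called *lines*, ending in the empty clause. Each line is an *axiom*, meaning a clause of $F$, or is implied by at most two specified earlier lines, its *premises*. We use four measures:

- The *length* is the number of lines.
- The *width* is the largest size of a line.
- The *depth* is the largest number of steps in a chain of premises.
- The *space* is the maximum over $i$ of one plus the number of lines before line $i$ that are used at or after line $i$.

If two clauses imply a non-tautological clause, it contains one of them or their resolvent. So dropping tautologies and shrinking lines gives an ordinary resolution refutation, without increasing any measure.

For $k\ge2$, call $F$ *$k$-narrow* if it has a refutation of width at most $k$. We fix one such refutation $\pi$, in ordinary resolution and with distinct lines. It has at most $L=(2n+1)^k$ lines.

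We use the standard game for width and depth [Pud00, AD08]. The Prover's *memory* is a set of literals known to be false, initially empty. In each round, the Prover forgets any literals and then queries a variable that does not occur in memory. The adversary chooses which of its two literals is false, and that literal enters memory. The Prover wins when the memory contains an axiom.

**Lemma 2.1.** *If the Prover can win in $T$ rounds while holding at most $W$ literals, then $F$ has a refutation of width at most $W$ and depth at most $T$. Conversely, such a refutation lets the Prover win in $T$ rounds while holding at most $W$ literals before each query.*

*Proof:* Regard the memory at each node of the strategy tree as a clause, and replace each leaf by an axiom it contains. Each internal clause is implied by its two children. Conversely, the Prover walks from the empty clause to an axiom, querying the resolved variable and keeping only a false premise. $\square$

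## 3 Algorithm based on Critical Subsets

**Theorem 3.1.** *Let $F$ be $k$-narrow, and let $B$ be a positive multiple of $4k$. Put $D=4nB^{k-1}$ and $M=16kn/B$. Algorithm 1 produces a refutation of $F$ with width at most $k(M+1)$, space at most $D+1$, and length at most $(D+1)B^{kM}$.*

**Corollary 3.1.** *For constants $k$ and $0<\varepsilon<1$ and large $n$, every $k$-narrow formula has*

1. *a refutation of width at most $\varepsilon n$, space $O(n)$, and length at most $2^{\varepsilon n}$; and*
2. *a refutation of width at most $n^{1-\varepsilon}$, space $O(n^{\varepsilon(k-1)+1})$, and length $2^{O(n^{1-\varepsilon}\log n)}$.*

*For $k=o(\log n/\log\log n)$, it has a refutation of space $n^{1+o(1)}$ and length $2^{o(n)}$.*

*Proof:* Take $B$ to be, respectively, a large constant, about $n^\varepsilon$ times a large constant, and $4k^3\lceil\lg n\rceil$. $\square$

### 3.1 Overview

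**Maintained information.** The algorithm holds a set $N$ of literals assumed false, and a family $\mathcal A$ of nonempty clauses of size at most $k$. No member of $\mathcal A$ contains another. For each $A\in\mathcal A$, some line contained in $A\cup N$ has already been written. Initially $\mathcal A$ and $N$ are empty.

To *insert* a clause that contains no member, we add it to $\mathcal A$ and delete its proper supersets.

**Critical subsets.** For a nonempty set $S$ and $j\ge1$, let $d_j(S)$ count the members of size $|S|+j$ that contain $S$. The pair $(S,j)$ is *critical* if
$$d_j(S)\ge\theta_j:=B^j/(4k).$$
Its *petals* are the sets $A\setminus S$ for these members $A$. The petals are distinct and have size $j$. They and $S$ are proper subsets of members, so they contain no member.

**New clauses.** A clause is *new* if it has size at most $k$, contains no member, and is either an axiom or a non-tautological resolvent of two members.

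> **Algorithm 1:** $\mathrm{Refute}(\mathcal A,N)$, which writes a line contained in $N$
>
> Repeat the following.
>
> 1. **If** some pair is critical, choose a critical $(S,j)$ with $|S|+j$ smallest and, subject to this, $|S|$ largest.
>    - *Mistake:* insert the petals into a copy $\mathcal A'$ of $\mathcal A$, and call $\mathrm{Refute}(\mathcal A',N\cup S)$.
>    - *Correct prediction:* when that call returns, insert $S$ into $\mathcal A$.
> 2. **Else** ($\perp$), choose a new clause $Q$. Write the line $Q$ if it is an axiom, and $Q\cup N$ otherwise. If $Q$ is empty, return. Otherwise insert $Q$.

The invariant on written lines is preserved. A line contained in $A\cup N$ also serves the petal $A\setminus S$ once $S$ joins $N$. The line returned by the recursive call serves $S$. If $Q$ is the resolvent of $A$ and $A'$, the lines serving them imply $Q\cup N$.

### 3.2 Analysis

First we check that Step 2 can always be carried out.

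**Lemma 3.1.** *If $F$ is $k$-narrow, a new clause always exists.*

*Proof:* Let $C$ be the first line of $\pi$ that contains no member. It exists because the last line is empty. If $C$ is an axiom, it is new. Otherwise its premises lie in $C\cup\{x\}$ and $C\cup\{\bar x\}$ for some variable $x$, and they contain members $A$ and $A'$. Neither member lies in $C$, so $x\in A$ and $\bar x\in A'$. Their resolvent lies in $C$ and is therefore new. $\square$

The *history* of a state is the sequence of iterations leading to it, omitting recursive calls that have returned. Each completed iteration in a history is a mistake, a correct prediction, or a $\perp$, and inserts at least one set.

**Lemma 3.2.** *At all times, $d_j(S)\le2\theta_j$ for every nonempty $S$ and every $j\ge1$.*

*Proof:* Consider an iteration that inserts sets of size $|S|+j$. Step 2 runs only when no pair is critical. Step 1 inserts sets smaller than the members counted by any critical pair. In either case $d_j(S)<\theta_j$ beforehand.

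A single insertion adds at most $1\le\theta_j$. Suppose instead that we insert the petals of $(S_0,j_0)$, so $j_0=|S|+j$. If any petal contains $S$, then $S$ is disjoint from $S_0$, and exactly $d_j(S_0\cup S)$ petals contain it. This number is below $\theta_j$, by the maximality of $|S_0|$. $\square$

**Lemma 3.3.** *Every history has at most $D$ insertions and at most $M$ mistakes.*

*Proof:* Give a clause $A$ weight $B^{-|A|}$, and let $\Phi$ be the total weight of $\mathcal A$. By Lemma 3.2, the members properly containing a nonempty set $Q$ weigh at most
$$\sum_{j=1}^{k-1}2\theta_jB^{-|Q|-j}\le\tfrac12B^{-|Q|}.$$
So inserting $Q$ raises $\Phi$ by at least $\frac12B^{-|Q|}$.

The members containing a given literal $y$ weigh at most $1/B$. Indeed, either $\{y\}$ is the only such member, or the displayed bound applies to all of them. Hence $\Phi\le2n/B$.

Each insertion gains at least $\frac12B^{-k}$. Each mistake gains at least $\frac12\theta_jB^{-j}=1/(8k)$. Both bounds follow. $\square$

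*Proof of Theorem 3.1:* By Lemmas 3.1 and 3.3, the initial call terminates and writes the empty clause. Each mistake adds fewer than $k$ literals to $N$, which gives the width.

A written line can be used again only if it serves a set inserted in the current history. This gives the space.

A call is determined by the positions of the mistakes in its history. Since $M\le D$, the number of calls is at most
$$\sum_{i\le M}\binom Di\le(eD/M)^M\le B^{kM}.$$
Each call itself writes at most $D+1$ lines. $\square$

The algorithm never consults $\pi$. It stores only the current history, which takes $O(kD)$ words, and each iteration takes time polynomial in $D$ and the size of $F$.

## 4 Algorithm based on Clause Sampling

We now turn to depth. Define
$$\lambda=\ln(8kL),\qquad \gamma_0=\frac1{2k^3(4ek)^k\lambda},\qquad \Gamma=\frac{32k\lambda(2k)^k}{\gamma_0}.$$
Thus $\Gamma=k^{O(k)}\log^2n$.

**Theorem 4.1.** *Let $F$ be $k$-narrow and let $k\le W\le n$. Then $F$ has a refutation of width at most $W$, length at most $(2n+1)^W$, and depth at most*
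$$9n\left(24k\Gamma\,\frac nW\right)^{k-1}.$$

**Corollary 4.1.** *For constants $k$ and $0<\varepsilon<1$ and large $n$, every $k$-narrow formula has a refutation of width at most $n^{1-\varepsilon}$ and depth $\tilde O(n^{\varepsilon(k-1)+1})$. It also has a refutation of length $2^{O(n/\log n)}$ and depth $\tilde O(n)$.*

*Proof:* Take $W=\lfloor n^{1-\varepsilon}\rfloor$ and $W=\lfloor n/\lg^2n\rfloor$. $\square$

### 4.1 Overview

If $W<3k\Gamma$, the claimed depth exceeds $L$, and $\pi$ itself suffices. Otherwise put
$$s=\left\lfloor\frac W{3k\Gamma}\right\rfloor,\qquad T=\left\lceil2s\left(\frac{4n}s\right)^k\right\rceil,\qquad q=\frac sT,\qquad p=\frac{\Gamma s}T.$$
Then $s\ge1$ and $\Gamma s\le n\le T$, so $q\le p\le1$.

> **Algorithm 2:** a randomized Prover
>
> Start with the empty clause $C_0$ and an empty family $K$ of *kept* lines. For $i=1,\dots,T$, do the following until the game is won.
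>
> 1. Forget every literal outside $C_{i-1}\cup\bigcup K$.
> 2. Query the variable that $\pi$ resolves on to derive $C_{i-1}$.
> 3. Let $C_i$ be the first line of $\pi$ that is contained in memory.
> 4. With probability $p$, add $C_i$ to $K$.

A *shortcut* is a tuple of lines of $\pi$, with repetitions allowed, whose union contains a line that strictly precedes all of them in $\pi$.

**Lemma 4.1.** *Every query is legal, and $C_i$ precedes $C_{i-1}$ in $\pi$. No shortcut has all its entries in $K$.*

*Proof:* At the end of round $i$, the set $C_i\cup\bigcup K$ lies in memory, so $C_i$ is the first line it contains. This also holds for $i=0$.

The premises of $C_{i-1}$ lie in $C_{i-1}\cup\{x\}$ and $C_{i-1}\cup\{\bar x\}$, where $x$ is the queried variable. Neither premise is in memory after Step 1, so neither $x$ nor $\bar x$ is. After the answer, one premise is in memory. This proves the first two claims.

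Given a tuple of kept lines, let $C_i$ be the entry visited last. The union of the tuple lies in memory at the end of round $i$, so it contains no line preceding $C_i$. $\square$

Let $V=\{C_1,C_2,\dots\}$ be the set of visited lines. We will show that if $|V|=T$ and $K$ is a typical sample of $V$, then $K$ contains a shortcut.

### 4.2 Analysis

For lists of lines $A_1,\dots,A_r$, a *matching* is a collection of shortcuts in $A_1\times\dots\times A_r$ that uses each position of each list at most once. Let $\mu(A_1,\dots,A_r)$ be the largest size of a matching. We regard sets as lists.

The next lemma concerns a fixed walk and fresh samples that the adversary never sees.

**Lemma 4.2.** *Fix a play with $|V|=T$. There is an $r\in\{1,\dots,k\}$ with the following property. If each of $R_1,\dots,R_r$ contains each line of $V$ independently with probability $q$, then*
$$\mathbb E\,\mu(R_1,\dots,R_r)\ge\gamma_0s.$$

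*Proof:* We split most visited lines into pieces, use the pieces to define a well-spread distribution on shortcuts, and finish with a second moment.

*Splitting the lines.* For a set $G$ of literals, let
$$c_j(G)=|\{a:1\le a\le j,\ G\subseteq C_a\}|.$$
Call $j$ *good* if $c_j(\{y\})>T/(4n)$ for every $y\in C_j$. Each of the $2n$ literals spoils at most $T/(4n)$ indices, so at least $T/2$ indices are good.

For good $j$, the line $C_j$ is nonempty. Among all its partitions into nonempty parts, choose one, $G_{j,1},\dots,G_{j,r_j}$, that maximizes
$$\prod_l q\,c_j(G_{j,l}).$$
Splitting a part $G$ into singletons cannot increase this product. Hence
$$q\,c_j(G)\ge\left(\frac s{4n}\right)^{|G|}\ge\left(\frac s{4n}\right)^k\ge2q,$$
so every part satisfies
$$c_j(G_{j,l})\ge2.\tag{1}$$
Merging parts cannot increase the product either. For nonempty $J\subseteq\{1,\dots,r_j\}$, write $G_{j,J}=\bigcup_{l\in J}G_{j,l}$. Then
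$$\prod_{l\in J}\frac1{c_j(G_{j,l})}\le\frac{q^{|J|-1}}{c_j(G_{j,J})}.\tag{2}$$
Choose $r$ so that the set $I$ of good indices with $r_j=r$ has size at least $T/(2k)$.

*A distribution on shortcuts.* Pick $j\in I$ uniformly. Independently for each $l\le r$, pick $a_l$ uniformly among the indices $a<j$ with $G_{j,l}\subseteq C_a$. By (1), there are at least $c_j(G_{j,l})/2$ choices. The tuple $(C_{a_1},\dots,C_{a_r})$ is a shortcut, because its union contains $C_j$. Let $\nu$ be its distribution.

Fix a nonempty $J$ and indices $(b_l)_{l\in J}$. By (2),
$$\Pr[a_l=b_l\text{ for all }l\in J]\le\frac{2k}T\,2^kq^{|J|-1}\sum_j\frac1{c_j(G_{j,J})},$$
where the sum is over those $j\in I$ with $G_{j,J}\subseteq\bigcup_{l\in J}C_{b_l}$.

This union has at most $k^2$ literals, and $|G_{j,J}|\le k$. So $G_{j,J}$ takes at most $(ek)^k$ values. For a fixed value $G$, the numbers $c_j(G)$ that occur are distinct integers in $[1,T]$, since $G\subseteq C_j$. Their reciprocals sum to at most $1+\ln T$, which is at most $\lambda$ because $T=|V|\le L$. Therefore
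$$\Pr[a_l=b_l\text{ for all }l\in J]\le\frac{\Lambda q^{|J|}}s,\qquad\text{where }\Lambda=2k(2ek)^k\lambda.\tag{3}$$

*The second moment.* Give a shortcut $z$ weight $w_z=\nu(z)q^{-r}$ if $z\in R_1\times\dots\times R_r$, and weight zero otherwise. Put
$$X=\sum_zw_z,\qquad Y=\sum_{l=1}^r\sum_{C\in V}\Big(\sum_{z:\,z_l=C}w_z\Big)^2.$$
Then $\mathbb EX=1$. Suppose $z$ and $z'$ agree in exactly the coordinates $J$. The ordered pair $(z,z')$ contributes $|J|\,\nu(z)\nu(z')q^{-|J|}$ to $\mathbb EY$. Summing with (3) gives
$$\mathbb EY\le k2^k\Lambda/s.$$

Write $\mu=\mu(R_1,\dots,R_r)$. A maximum matching uses at most $k\mu$ pairs $(l,C)$, and every shortcut of positive weight uses one of them. By Cauchy–Schwarz, $X\le\sqrt{k\mu Y}$. A second application gives $1\le k\,\mathbb E\mu\,\mathbb EY$. Thus $\mathbb E\mu\ge s/(k^22^k\Lambda)=\gamma_0s$. $\square$

Next we state the sense in which $K$ resembles $V$. A *test* is a sequence $\mathbf S=(S_1,\dots,S_{r-1})$ of sets of lines of $\pi$, where $1\le r\le k$. Its size is $\|\mathbf S\|=\sum_l|S_l|$. Let $U(\mathbf S)$ be the set of lines that form a shortcut together with some choice of one line from each $S_l$. This set is determined by $\pi$ and $\mathbf S$, independently of the play.

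**Lemma 4.3.** *Against any fixed adversary, with positive probability we have $|K|\le2pT$ and, for every test $\mathbf S$,*
$$|K\cap U(\mathbf S)|\ge\frac p2\,|V\cap U(\mathbf S)|-\lambda(\|\mathbf S\|+1).\tag{4}$$

*Proof:* By Markov's inequality, the bound on $|K|$ fails with probability at most $1/2$. There are at most $k(kL)^t$ tests of size $t$. By Lemma B.1, each violates (4) with probability at most $(8kL)^{-t-1}$. The sum over all tests is at most $1/7$. $\square$

Now we replace one fresh sample by kept lines. In the next lemma the play is fixed, and expectations are over the fresh samples only.

**Lemma 4.4.** *Fix a play with $|V|=T$ that satisfies the conclusions of Lemma 4.3. Let $1\le l\le r\le k$ and $\gamma\ge\gamma_0/(2k)^k$. Suppose $A_1,\dots,A_{l-1}$ are fixed lists of at most $4s$ kept lines each, and*
$$\mathbb E\,\mu(A_1,\dots,A_{l-1},R_l,\dots,R_r)\ge\gamma s.$$
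*Then some fixed list $A_l$ of at most $4s$ kept lines satisfies*
$$\mathbb E\,\mu(A_1,\dots,A_l,R_{l+1},\dots,R_r)\ge\gamma s/(2k).$$

*Proof:* We build $A_l$ one entry at a time, starting from the empty list. For each outcome $\omega$ of $(R_{l+1},\dots,R_r)$, we maintain a matching $\mathcal M_\omega$ for $(A_1,\dots,A_l,R_{l+1},\dots,R_r)$, initially empty. We stop once $\mathbb E|\mathcal M_\omega|\ge\gamma s/(2k)$.

Suppose we have not stopped. Let $\mathbf S_\omega$ be the test formed by the entries, in coordinates other than $l$, that $\mathcal M_\omega$ does not use. Put $U_\omega=U(\mathbf S_\omega)$.

Consider any matching for $(A_1,\dots,A_{l-1},R_l,\dots,R_r)$. At most $k|\mathcal M_\omega|$ of its shortcuts share a position with $\mathcal M_\omega$ outside coordinate $l$. The others have distinct $l$th entries, all in $R_l\cap U_\omega$. Since $R_l$ is independent of $\omega$,
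$$\gamma s\le k\,\mathbb E|\mathcal M_\omega|+q\,\mathbb E|V\cap U_\omega|.$$
It follows that $\mathbb E|V\cap U_\omega|\ge\gamma T/2$.

Each fresh sample has expected size $s$, so $\mathbb E\|\mathbf S_\omega\|+1\le4ks$. Averaging (4) over $\omega$ gives
$$\mathbb E|K\cap U_\omega|\ge\frac{\gamma pT}4-4k\lambda s\ge\frac{\gamma pT}8,$$
where we used $pT=\Gamma s\ge32k\lambda s/\gamma$. Since $|K|\le2pT$, some $C\in K$ lies in $U_\omega$ with probability at least $\gamma/16$.

Append $C$ to $A_l$. Whenever $C\in U_\omega$, extend $\mathcal M_\omega$ by a shortcut consisting of the new entry and unused entries of the other lists. This raises $\mathbb E|\mathcal M_\omega|$ by at least $\gamma/16$. We therefore stop after at most $\lceil8s/k\rceil\le4s$ steps. $\square$

*Proof of Theorem 4.1:* Consider the game with $T$ rounds and memory bound $W$. It is finite and has perfect information. So if the Prover has no winning strategy, the adversary has a deterministic one. Extend that strategy arbitrarily to plays that exceed the memory bound, and run Algorithm 2 against it.

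Fix coin tosses for which the conclusions of Lemma 4.3 hold. The memory never exceeds
$$k|K|+k+1\le3k\Gamma s\le W.$$
Hence the adversary survives all $T$ rounds, and $|V|=T$.

Apply Lemma 4.2, and then Lemma 4.4 for $l=1,\dots,r$. We obtain lists of kept lines with
$$\mu(A_1,\dots,A_r)\ge\gamma_0s/(2k)^r>0.$$
So $K$ contains a shortcut, contradicting Lemma 4.1.

The Prover therefore wins, and Lemma 2.1 gives a refutation of width at most $W$ and depth at most $T$. Since $s\ge W/(6k\Gamma)$,
$$T\le9n(4n/s)^{k-1}\le9n(24k\Gamma n/W)^{k-1}.$$
Finally, keep only a shallowest occurrence of each clause. This does not increase the depth and leaves at most $(2n+1)^W$ lines. $\square$

## 5 Hardness Result

Lower bounds of the form $n^{\Omega(k)}$ go back to [Raz16]. To calibrate the exponent in Corollary 4.1, we use a simple iteration principle in which each cell points to a cell with a smaller counter. Counters also appear in the depth lower bound of [Ber12].

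Fix $g,h\ge1$, $t\ge2$, and $m\le t^g$, and put $k=g+h+1$. There are $m$ *cells*, one of which is the root. Each cell has a *pointer* of $g$ digits and a *counter* of $h$ digits, in base $t$. A fixed surjection maps pointer values to cells.

Each digit has variables $e_0,\dots,e_{t-1}$, where $e_a$ says that the digit equals $a$. Each pointer digit also has variables $u_0,\dots,u_t$. There are at most $3kmt$ variables in all. The axioms are as follows.

1. Every counter digit of the root equals $t-1$.
2. Every pointer digit has a value: $u_0$, $\bar u_t$, and $\bar u_a\vee e_a\vee u_{a+1}$ for $0\le a<t$.
3. For each cell $v$, each pointer value $\sigma$ naming a cell $w$, each $0<c<t^h$, and each $1\le i\le h$: if $v$ has pointer $\sigma$ and its lowest $i$ counter digits agree with $c$, then the $i$th lowest counter digit of $w$ agrees with $c-1$.
4. No cell has all its counter digits equal to zero.

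**Theorem 5.1.** *This formula is $k$-narrow. If $m\ge2W+3$, every refutation of width at most $W$ has depth at least $t^h-1$. Consequently, for constants $k\ge2$ and $0<\varepsilon<1$, there are $k$-narrow formulas on at most $n$ variables that need depth $\Omega(n^{\varepsilon(k-1)-1})$ at width $n^{1-\varepsilon}$.*

*Proof:* By induction on $c$, we derive for every cell the clause of width $h$ saying that its counter is not $c$. For $c=0$ this is an axiom.

For $c>0$, fix a cell $v$ and a pointer value $\sigma$ naming $w$. Start from the clause for $w$ and $c-1$. Apply the axioms of type 3 for $i=1,\dots,h$, each time exchanging a digit of $w$ for a digit of $v$. In width $g+h$, this derives that $v$ does not have both pointer $\sigma$ and counter $c$.

Now eliminate the pointer digits one at a time. Given $C\vee\bar e_a$ for all $a$, the axioms of type 2 yield $C\vee\bar u_a$ for $a=t,\dots,0$, and then $C$. This uses width $|C|+2\le k$ and completes the induction. The axioms of type 1 finish the refutation.

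For the lower bound, we give an adversary for the game in Lemma 2.1. Call a cell *watched* if one of its variables occurs in memory. The adversary stores a pointer for each watched cell. It stores a counter for the root, for each watched cell, and for each target of a stored pointer, and discards all other values. The root's counter is $t^h-1$. Each stored pointer leads to a cell whose counter is smaller by one.

Suppose a variable of an unwatched cell $v$ is queried. If $v$ has no counter, it receives $t^h-1$. At most $2W+2$ cells now have counters, so some cell $w$ has none. The adversary points $v$ to $w$, and gives $w$ the counter of $v$ minus one. It always answers from the stored values. For a digit equal to $a$, it makes $e_b$ true exactly when $b=a$, and $u_b$ true exactly when $b\le a$.

The smallest counter drops by at most one per round, so all counters are positive for $t^h-2$ rounds. A falsified axiom would involve only watched cells, and their stored values satisfy every such axiom. The depth is therefore at least $t^h-1$.

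For the last claim, set
$$W=\lfloor n^{1-\varepsilon}\rfloor,\quad m=2W+3,\quad t=\lfloor n/(3km)\rfloor,\quad g=\lfloor1/\varepsilon\rfloor,\quad h=k-1-g.$$
If $h<1$, then $\varepsilon(k-1)\le1$ and the claim is trivial. Otherwise $t=\Theta(n^\varepsilon)$ and $\varepsilon g>1-\varepsilon$, so $m\le t^g$ for large $n$. The depth is $\Omega(n^{\varepsilon h})$, and $\varepsilon h\ge\varepsilon(k-1)-1$. $\square$

## 6 Future Directions

- **Logarithmic factors.** At width $\varepsilon n$, we obtain linear space but only nearly linear depth. Does depth $O(n)$ suffice?
- **Sublinear bounds.** Constant-width formulas can need space $\Omega(n/\log n)$ with no restriction on length [BN08]. Our methods do not decide whether depth or space $o(n)$ is always achievable.
- **Both measures at once.** Can one refutation of length $2^{o(n)}$ have both nearly linear depth and nearly linear space?

## A More Related Work

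The critical subsets of [DZ13] correspond to the sunflower hearts of [IPZ01], and Lemma 3.2 is the degree invariant from the sparsification lemma. Exponential clause weights, as in Lemma 3.3, also appear in the container algorithm of [CS24]. Sparsification has been used in proof complexity to preprocess the input formula [US26]. That alone does not limit the number of narrow clauses derived afterward.

Algorithm 2 is related to Aldous's method of sampling before local search [Ald83]. Here the adversary may change forgotten answers, so there is no fixed assignment to sample from. Inequality (3) is a codegree condition of the kind used for hypergraph containers [BMS15, ST15]. Lemma 4.3 follows the martingale and union-bound approach of Ben-Eliezer and Yogev [BY20] to sampling against an adaptive adversary.

## B Concentration Bounds

**Lemma B.1.** *Suppose at most $T$ distinct items are chosen in sequence, each as a function of the past. After it is chosen, each item is kept with probability $p$, using a fresh coin. Let $V$ be the set of chosen items and $K$ the set of kept items. For every fixed set $U$ and every $x>0$,*
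$$\Pr\Big[|K\cap U|<\frac p2|V\cap U|-x\Big]\le e^{-x}.$$

*Proof:* Track $Z=\exp\big(\frac p2|V\cap U|-|K\cap U|\big)$, which starts at 1. An item outside $U$ leaves $Z$ unchanged. An item in $U$ multiplies it by a factor whose conditional expectation is
$$e^{p/2}\big(1-p(1-1/e)\big)\le1.$$
So $\mathbb EZ\le1$ at the end, and Markov's inequality gives the claim. $\square$
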